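# Exact Multi-area Economic Dispatch Needs as Much Communication as Centralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tight lower bound on the information exchanged by finite-step methods for multi-area economic dispatch is established. For $K$ areas with $n$ private load values each, we construct a DC system on which every exact method must transmit $(K-1)n$ real numbers in the worst case. Sending all data to one operator takes only one number more, whereas $K$ numbers suffice to verify an optimal schedule. The bound already holds with a single tie-line and with public network and cost data. It allows arbitrary semi-algebraic local computation and any finite number of free bits. On systems larger by a logarithmic factor, a randomized method that falls one number short of the bound fails with probability close to one. Moreover, on an open set of loads, every deterministic exact method discloses $(K-1)n$ independent functions of the private data.

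## I. Introduction

### A. Motivation

Neighboring system operators can always reach the joint economic dispatch (JED) by handing their data to one operator. Decentralized methods are meant to reach the same optimum while exchanging far less. The critical region projection (CRP) method of Guo, Tong, Wu, Zhang, and Sun [1] states this goal in its strongest form: exact optimality after finitely many steps, with limited information sharing. Its communication cost is measured by counting the real numbers exchanged.

The goal looks attainable. Areas interact only through a few boundary variables, and within a critical region the optimal schedule is affine in the loads. Two areas joined by one tie-line can confirm optimality from one flow and one price. The question is whether some finite-step method can be *guaranteed* to exchange less than the data themselves. This paper shows that none can.

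### B. Related Works

Lagrangian methods such as [2] converge asymptotically. Finite-step methods include marginal equivalent decomposition (MED) [3], CRP [1], and critical region exploration [4]. These works analyze particular algorithms. That prices verify an efficient allocation with few numbers is classical [5].

Lower bounds for real-valued messages go back to Abelson [6]. The closest result is due to Luo and Tsitsiklis [7]: two processors need $n$ smooth messages to find a root of $\sum_{i=0}^{n-1}(x_i+y_i)z^i$. These arguments use derivatives of the solution map near one point. They cannot give more than a constant for two-area dispatch, where that map is locally affine.

Grigoriev [8] and Blanc *et al.* [9] prove linear bounds for randomized set recognition when each message is a polynomial in the sender's input. In [9], randomized lower bounds are listed as an open direction for the model of Bläser and Vicari [10], where messages also depend on earlier messages. Our model permits this dependence, although our task is to compute a real vector.

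In the bit model, Tsitsiklis and Luo [11] study approximate convex optimization. Assadi, Karpov, and Zhang [12] prove an $\Omega(n^{1/(2r)})$ bound for $r$-round protocols that intersect two curves with $n$ pieces. That bound disappears when many rounds are allowed.

Two ideas are borrowed. Our network realizes a Klee–Minty cube [13]; exponentially long parametric solution paths are known from [14], and for this cube from [15]. Inputs on widely separated scales appear, as infinitesimals, in [8].

### C. Summary of contributions

On a fixed system with identical lines and strictly convex quadratic costs, we prove the following.

i) Exact dispatch needs $(K-1)n$ numbers, and $(K-1)n+1$ suffice. For two areas, the system has one tie-line and $2n-1$ buses per area.

ii) With $O(n\log(Kn/\epsilon))$ buses per area, every randomized method sending fewer than $(K-1)n$ numbers succeeds with probability below $\epsilon$ on some feasible load profile.

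iii) However many messages a deterministic exact method uses, on some open set its transcript leaves at most $n$ of the $Kn$ private degrees of freedom undetermined.

The main tool is an adversary that follows the whole run of a protocol and gives up at most one degree of freedom per transmitted number.

Section II presents the system and the communication model. Section III constructs the adversary. Section IV proves the theorems, and Section V gives examples and discusses their scope.

## II. Problem Decomposition

### A. Joint Economic Dispatch Model

Fix integers $K\ge2$, $n\ge2$, $L\ge1$, and put $N=(n-1)L$. Each area has buses $0,1,\dots,N$ and $1',\dots,N'$. For $m=1,\dots,N$, the buses $m-1,m,m'$ form a triangle. For each $k<K$, a tie-line joins bus $0$ of area $k$ to bus $0$ of area $K$. Every line has reactance $1$ and flow limit $2$.

Bus $N$ has a base unit with output $h\in[0,3]$ and cost $h^2$. Bus $m'$ has a unit with output $g_m\in[0,1]$ and cost
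$$g_m^2+\gamma_m g_m,\qquad \gamma_m=7+2^{-m}.$$

All of this is public. The private data of an area are $\lambda=(\lambda_0,\dots,\lambda_{n-1})\in[-1,1]\times[0,1]^{n-1}$. They determine the bus loads
$$d_0=3+\lambda_0,\qquad d_{(i-1)L+j}=2^{-j}\lambda_i\quad(1\le i<n,\ 1\le j\le L).$$
Thus $\lambda_i$ is the load level of a zone of $L$ buses. A *profile* lists the data of all areas.

Let $J_k(w)$ be the least cost of area $k$ when it imports $w$ at bus $0$, subject to its DC load flow equations and internal limits. This function is strictly convex on the interval where it is finite. The JED is
$$\min_w\ \sum_{k=1}^K J_k(w_k)\quad\text{subject to}\quad \sum_{k=1}^K w_k=0,\quad |w_k|\le2\ \ (k<K).\tag{1}$$
For a feasible profile, the optimal schedule $w^*$ is unique.

### B. Local Optimization

Let $\Gamma=\{\sum_{j=1}^L\pm2^{-j}\}$. This set has $2^L$ elements in $(-1,1)$, spaced $2^{1-L}$ apart. Call $\lambda$ *graded* if
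$$\sum_{i\ge1}\lambda_i\le2^{-N-5},\qquad \sum_{i'>i}\lambda_{i'}\le2^{-L}\lambda_i\quad(1\le i<n).\tag{2}$$

***Lemma 1:*** For each $c\in\Gamma^{n-1}$ there is a price $p_c$, independent of $\lambda$, with the following property. For an area with graded data and cost function $J$, the unique minimizer of $J(w)+p_cw$ is
$$U=\lambda_0+\sum_{i=1}^{n-1}c_i\lambda_i,$$
and $J$ is finite on $[U,U+\frac12]$.

*Proof:* Write $3-z_m$ for the net power that bus $m$ injects into triangle $m$, and put $z_0=3+w$. Power balance reads
$$z_N=3-h+d_N,\qquad z_{m-1}=z_m-g_m+d_{m-1}.\tag{3}$$
The flows $m\to m-1$, $m\to m'$, and $m'\to m-1$ are, respectively,
$$2-\frac{2z_m-g_m}{3},\qquad 1-\frac{z_m+g_m}{3},\qquad 1-\frac{z_m-2g_m}{3}.\tag{4}$$
Hence every feasible dispatch has $0\le g_m\le2z_m$.

Choose signs with $c_i=\sum_j\sigma_{(i-1)L+j}2^{-j}$. Put $\sigma_0=1$ and $\tau_m=\sigma_{m-1}\sigma_m$. Define a dispatch, from $m=N$ downward, by $h^*=3$ and $g_m^*=(1-\tau_m)z_m^*$. Then $z^*_{m-1}=d_{m-1}+\tau_mz_m^*$, so its import is $\sum_m\sigma_md_m-3=U$.

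By (2), $d_m\ge\sum_{m'>m}d_{m'}$ for $m\ge1$. Downward induction gives
$$0\le z_m^*\le\sum_{m'\ge m}d_{m'}\le2d_m\qquad(m\ge1).$$
The dispatch is therefore feasible by (4), and $4\sum_mg_m^*\le\Delta:=2^{-N-1}$.

Put $p_N=7+\Delta$. Let $p_{m-1}=p_m$ if $\tau_m=1$, and $p_{m-1}=2\gamma_m-p_m$ otherwise. Downward induction gives
$$\Delta\le p_m-7\le2^{-m}-\Delta,\qquad \tau_m(\gamma_m-p_{m-1})\ge\Delta.$$
Take $p_c=p_0$.

Let $\mu_m=\gamma_m+2g_m^*$ be the marginal costs. Put $\pi_0=p_c$, and let $\pi_m=\pi_{m-1}$ if $\tau_m=1$ and $\pi_m=2\mu_m-\pi_{m-1}$ otherwise. Then $|\pi_m-p_m|\le4\sum_{m'\le m}g^*_{m'}$. Hence $\tau_m(\mu_m-\pi_{m-1})\ge0$ and $\pi_N\ge7$.

For any feasible dispatch, (3) and $0\le g_m\le2z_m$ now give
$$\pi_{m-1}z_{m-1}+\mu_mg_m=\pi_{m-1}(d_{m-1}+z_m)+(\mu_m-\pi_{m-1})g_m\ \ge\ \pi_{m-1}d_{m-1}+\pi_mz_m.$$
Summing over $m$,
$$p_cz_0+\sum_m\mu_mg_m+6h\ \ge\ \sum_{m<N}\pi_md_m+\pi_N(3+d_N)-(\pi_N-6)h.$$
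The right side is smallest at $h=3$, and the starred dispatch attains equality. Up to a constant, the left side is the linearization of cost plus $p_cw$ at that dispatch. Strict convexity makes it the unique minimizer.

Finally, $h=\frac52$, $g=0$ is feasible by (4) and imports at least $U+\frac12$. Convexity gives the last claim. $\square$

### C. Coordinator's Optimization

***Lemma 2:*** Suppose all areas have graded data. Let $U^k$ be the import of area $k$ in Lemma 1 for a common $c$. If $\sum_kU^k=-\zeta$ with $0\le\zeta\le\frac12$, then (1) is feasible and $U^k\le w_k^*\le U^k+\zeta$ for all $k$.

*Proof:* Ignore the tie-line limits at first. Raising one import by $\zeta$ gives a feasible schedule. On the balance constraint, the objective equals $\sum_k(J_k(w_k)+p_cw_k)$.

If $w_k<U^k$ for some $k$, then $w_{k'}>U^{k'}$ for some $k'$. Moving both imports slightly toward these minimizers preserves balance and lowers the cost. Hence the optimum has $w_k\ge U^k$ for all $k$, and balance gives the upper bound. This optimum satisfies the tie-line limits. $\square$

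### D. Coordination Protocols

A *protocol* runs for at most $T$ steps, where $T$ is any finite number. It may use a public random seed, which is a real vector with an arbitrary distribution. We make the following assumptions.

A1) At each step, the seed and the transcript so far determine whether to stop, which area speaks, and whether it sends a *number* or a *bit*.

A2) The message is broadcast to all areas. It is a function of the speaker's data, the seed, and the transcript.

A3) The output schedule is a function of the seed and the final transcript.

A4) All these functions are semi-algebraic: their graphs are finite Boolean combinations of polynomial inequalities.

Only numbers are charged. A coordinator holds no private data, so its computations and messages are free. For counting messages, private randomness is a special case of the public seed.

Some condition like A4 is necessary, since otherwise one real number could encode a whole vector. A4 allows arithmetic, comparisons, matrix inversion, and the exact solution of linear and quadratic programs. It thus covers the steps of CRP, MED, and Lagrangian relaxation. Such a method with a data-dependent stopping time is covered by cutting it off when its budget of numbers is spent.

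An optimal schedule can be verified with $K$ numbers: $w_1^*,\dots,w_{K-1}^*$ and a multiplier $p$ of the balance constraint. Each area confirms with one bit that its import minimizes $J_k(w)+pw$, subject to $|w|\le2$ if $k<K$.

## III. Proposed Adversary

### A. Architecture and General Approach

Fix a protocol. We will choose positive scales $\delta_1,\dots,\delta_n$ with
$$\delta_1\le2^{-N-7}K^{-2},\qquad \delta_{i+1}\le2^{-L-2}\delta_i.\tag{5}$$
Describe an area's data by an *input* $a$, where $\lambda_0=a_0$ and $\lambda_i=\delta_ia_i$ with $a_i\in[1,2]$ for $i\ge1$. Such data are graded. For $c\in\Gamma^{n-1}$, put
$$U_\ell(a)=a_0+\sum_{i=1}^{\ell}c_i\delta_ia_i,\qquad U=U_{n-1}.$$
Then
$$|U_\ell|\le2,\qquad |U_{\ell+1}-U_\ell|\le2\delta_{\ell+1},\qquad |U-U_\ell|\le4\delta_{\ell+1}.\tag{6}$$

Let $x$ list all coordinates of the inputs $a^1,\dots,a^K$ except $a_0^K$. It ranges over the box $\Omega$ given by $a_0^k\in[0,1/K]$ and $a_i^k\in[1,2]$. For $\zeta\in[0,\delta_n]$, define $a_0^K$ by
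$$\sum_kU(a^k)=-\zeta.\tag{7}$$
By (5) and (6), $|a_0^K|\le1$. Call the resulting profile $P(x,c,\zeta)$. It is feasible by Lemma 2.

Informally, learning $c_{\ell+1}$ requires knowing $\sum_kU_\ell(a^k)$ to an accuracy of about $\delta_{\ell+1}$. This is impossible while two of the summands are undetermined, which suggests a cost of $K-1$ numbers per level. However, a message may mix all levels nonlinearly, or guess later coefficients. A correct guess of all of $c$ would make the problem easy. The adversary therefore chooses the loads adaptively, reads the random coefficients one at a time, and counts the successful guesses.

### B. Geometric Tools

A semi-algebraic set or map has *bounded complexity* if the number of variables, and the number and degrees of the polynomials defining it, are bounded in terms of the protocol and $K,n,L$. The coefficients are unrestricted. In particular, the bounds do not depend on the seed, the scales, or the values of messages. The letter $\alpha$ denotes positive constants with the same dependence.

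We use four standard facts [16], [17]. In each, bounded complexity of the data gives bounded complexity of the result.

- Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic.
- A set of bounded complexity has a bounded number of connected components.
- A semi-algebraic family of nonempty sets has a semi-algebraic selection.
- A semi-algebraic map on a cube is $C^1$ on an open semi-algebraic subset of full measure.

The next lemma is folklore.

***Lemma 3:*** Let $S\subset[0,1]^s$ have bounded complexity, and put $S^\rho=\{x:x+[0,\rho]^s\subset S\}$. Then
$$\operatorname{vol}S^\rho\ge\operatorname{vol}S-\rho/\alpha.$$
In particular, if $\operatorname{vol}S>0$, then $S$ contains a cube of side $\frac{\alpha}{2}\operatorname{vol}S$.

*Proof:* A line parallel to the unit vector $e_j$ meets $S$ in a bounded number of intervals. Replacing $S$ by $\{x:x+[0,\rho]e_j\subset S\}$ therefore loses volume $O(\rho)$. The new set has bounded complexity, since $\rho$ is only a coefficient. Repeat for $j=1,\dots,s$. $\square$

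Consider a box with sides at least $\rho$, a map on it, and a partition of it into a bounded number of parts, all of bounded complexity. Lemma 3, after rescaling, gives a subcube of side $\alpha\rho$ inside one part, on which the map is $C^1$ and each partial derivative has constant sign. We call passing to this subcube *refining*.

***Lemma 4:*** Let $f$ be a real function of bounded complexity on a box in $\mathbb R^s$, $s\ge1$, with sides at least $\rho$. There are a value $v$ and an index $j$ such that the projection of $f^{-1}(v)$ that deletes coordinate $j$ contains a cube of side $\alpha\rho$. (A cube in $\mathbb R^0$ is a point.)

*Proof:* After refining, translating, and reflecting, $f$ is continuous and nondecreasing in each variable on $[0,2r]^s$, where $r\ge\alpha\rho$. Put $v=f(r,\dots,r)$. For $x\in[0,r]^s$, let $x^j=x+r(e_1+\dots+e_j)$ and $x^0=x$. Then $f(x^0)\le v\le f(x^s)$.

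Let $j\ge1$ be least with $f(x^j)\ge v$. Then $f$ takes the value $v$ on the segment from $x^{j-1}$ to $x^j$, which is parallel to $e_j$. Refine $[0,r]^s$ so that $j$ is constant. The projection of $f^{-1}(v)$ contains a translate of the projection of this subcube. $\square$

### C. Positions

Fix the seed, $\zeta\in[0,\delta_n]$, and a cube $Q\subset\Omega$ of side $\rho_0\le1/K$. Let $Q_k$ be the box of inputs of area $k$ specified by $Q$, with $a_0^K\in[-1,1]$.

Given a partial transcript, let $X_k$ be the set of inputs in $Q_k$ that agree with all messages sent by area $k$. These sets have bounded complexity. By A1 and A2, *any* choice of $a^k\in X_k$, $k=1,\dots,K$, produces that partial transcript.

The *level-$\ell$ coordinates* of an input $a$ are $y_\ell=U_\ell(a)$ and $y_i=a_i$ for $i>\ell$. A *position* of level $\ell$ and size $\rho\le1$ consists of:

- a partial transcript and the coefficients $c_1,\dots,c_\ell$;
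- a *balancing area* $b$;
- for each area $k$, a set $I_k\subset\{\ell,\dots,n-1\}$ of *free indices*, a closed box $C_k\subset\mathbb R^{I_k}$ with sides at least $\rho$, and a closed interval $W_k$.

Area $k$ is *open* if $\ell\in I_k$. In that case $W_k$ is required to be side $\ell$ of $C_k$. A position must also satisfy three conditions.

**P1)** For every $k$ and $y\in C_k$, some $a\in X_k$ has level-$\ell$ coordinates $y$ on $I_k$ and has $U_\ell(a)\in W_k$.

**P2)** Area $b$ is open. For every $y\in C_b$ there is a continuous path in $X_b$ along which $a_i=y_i$ for $i\in I_b\setminus\{\ell\}$ and $U_\ell$ takes every value in $W_b$.

**P3)** $W_b$ contains the closed $\rho$-neighborhood of the interval $-\sum_{k\ne b}W_k$.

Selecting the input in P1 gives a map $\varphi_k:C_k\to X_k$ of bounded complexity, called a *chart*. For $k\ne b$, shrinking $C_k$ preserves P1–P3, provided $W_k$ shrinks with it when $k$ is open.

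The initial position has an empty transcript, $\ell=0$, $b=K$, $I_k=\{0,\dots,n-1\}$, and $C_k=Q_k$. Its size is $\rho_0$.

### D. Moves

The adversary repeats the following rule.

- If $b$ is the only open area, it *descends* when $\ell<n-1$ and *resigns* when $\ell=n-1$.
- Otherwise, if the protocol has stopped, it *wins*.
- Otherwise it *answers* for the next speaker. If that speaker is $b$, it first *hands over* the balancing role to another open area.

All choices are made by a fixed rule that does not look at unread coefficients.

**Answer for $k\ne b$.** Composing the message function with the chart gives a function $f$ on $C_k$. For a bit, refine $C_k$ so that $f$ is constant, and send its value.

For a number, apply Lemma 4 and send $v$. Delete $j$ from $I_k$ and replace $C_k$ by the cube in the lemma. If $k$ is then open, $W_k$ becomes the new side $\ell$; otherwise $W_k$ is unchanged. If $I_k$ was empty, simply send the one value of $f$.

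P1 holds by construction. P2 and P3 persist because $X_b$ is unchanged and $W_k$ has not grown.

**Hand-over from $b$ to an open area $b'$.** Refine $C_{b'}$ to a cube of side $r=\alpha\rho\le\rho$ on which its chart is continuous. Varying $y_\ell$ in this chart gives P2 for $b'$.

Put $\nu=r/(2K)$. For each $k\notin\{b,b'\}$, shrink $W_k$ to length at most $\nu$. If $k$ is open, shorten that side of $C_k$ to length $\nu$. Otherwise, cover $[-2,2]$ by at most $5/\nu$ intervals of length $\nu$. One of them contains $U_\ell\circ\varphi_k$ on at least a fraction $\nu/5$ of a cube of side $\rho$ in $C_k$. By Lemma 3 it does so on a cube of side $\alpha\nu\rho$. Take this cube as $C_k$, and intersect $W_k$ with that interval.

Let $o_k$ be the midpoint of $W_k$ for $k\ne b$. These intervals have only shrunk, so by P3 the interval of length $\nu$ centered at $-\sum_{k\ne b}o_k$ lies in $W_b$. Make it the new $W_b$ and the new side $\ell$ of $C_b$.

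Now $-\sum_{k\ne b'}W_k$ is centered at $o_{b'}$ and has length at most $r/2$. Hence P3 holds for $b'$ with margin $r/4$. No free index is lost.

**Descent to level $\ell+1$.** Write $\delta=\delta_{\ell+1}$. The choice of scales below ensures $\rho\ge20K\delta$. No area other than $b$ is open.

For each $k\ne b$ with $\ell+1\in I_k$, refine $C_k$ so that the chart is $C^1$. Refine again so that the element $\hat c_k$ of $\Gamma$ nearest to
$$-\delta^{-1}\,\partial(U_\ell\circ\varphi_k)/\partial y_{\ell+1}$$
is constant, breaking ties downward. Only then read $c_{\ell+1}$. There are three cases.

*i) $k\ne b$, $\ell+1\in I_k$, and $c_{\ell+1}\ne\hat c_k$.* We have
$$U_{\ell+1}\circ\varphi_k=U_\ell\circ\varphi_k+c_{\ell+1}\delta\,y_{\ell+1}.$$
By the spacing of $\Gamma$, its derivative in $y_{\ell+1}$ has absolute value at least $2^{-L}\delta$. By continuity, this derivative has constant sign.

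Consider the map on $C_k$ that replaces $y_{\ell+1}$ by $U_{\ell+1}(\varphi_k(y))$ and keeps the other coordinates. Its image lies in $[-2,2]^{I_k}$ and has volume at least $2^{-L}\delta\operatorname{vol}C_k$, by Fubini's theorem. Lemma 3 gives a cube of side $\alpha\delta\rho^n$ in the image. Take it as $C_k$, and take its side $\ell+1$ as $W_k$. The set $I_k$ is unchanged.

*ii) Any other $k\ne b$.* Widen $W_k$ by $2\delta$ at each end. If $\ell+1\in I_k$, then $c_{\ell+1}=\hat c_k$, and we record a *hit*. In that case delete $\ell+1$ from $I_k$ and project $C_k$ accordingly.

*iii) $k=b$.* Trim $W_b$ by $2\delta$ at each end. Replace $I_b$ by $(I_b\setminus\{\ell\})\cup\{\ell+1\}$. The new box has the trimmed interval as side $\ell+1$ and keeps its later sides. Along each old path from P2, $U_{\ell+1}$ takes every value in the trimmed interval, by (6) and the intermediate value theorem. This gives P2, and hence P1, for $b$.

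In cases i) and ii), P1 holds and the new $W_k$ lies within $2\delta$ of the old one, by (6). Thus P3 holds with margin $\rho-2K\delta\ge\rho/2$.

### E. Choice of Scales

Let $\psi(\rho)=\alpha\rho^n$ with $\alpha<1$ sufficiently small. An answer or hand-over turns size $\rho$ into size at least $\psi(\rho)$. A descent to level $\ell+1$ gives size at least $\psi(\delta_{\ell+1}\rho)$. The function $\psi$ does not depend on the scales, because they enter all sets only as coefficients.

There are at most $2T$ answers and hand-overs. Given $\rho_0$, do the following for $\ell=0,\dots,n-1$:

1. Let $\rho'_\ell$ be the result of applying $\psi$ to $\rho_\ell$ a total of $2T$ times.
2. Choose $\delta_{\ell+1}\le\rho'_\ell/(20K)$ satisfying (5).
3. Put $\rho_{\ell+1}=\psi(\delta_{\ell+1}\rho'_\ell)$.

By induction, every position reached at level $\ell$ has size
$$\rho\ge\rho_\ell'\ge20K\delta_{\ell+1}.\tag{8}$$
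These scales do not depend on the seed, $\zeta$, $c$, or the location of $Q$.

## IV. Performance Analysis

### A. Outcome of the Adversary's Play

***Lemma 5:*** Suppose the protocol sends at most $q$ numbers, and the adversary plays on $Q$ with coefficients $c$.

i) If it wins, the output is wrong on $P(x,c,\zeta)$ for some $x\in Q$.

ii) If it resigns, the number $B$ of hits satisfies $B\ge(K-1)n-q$.

*Proof:* i) Let $\hat w$ be the output, and let $k\ne b$ be open. Since $W_k$ has length at least $\rho$, P1 gives $a^k\in X_k$ with $U_\ell(a^k)\in W_k$ and
$$|U_\ell(a^k)-\hat w_k|\ge\rho/2.$$
Choose inputs for the other non-balancing areas by P1.

Let $a^b$ move along a path from P2. By P3, $\sum_jU_\ell(a^j)$ takes both values $\rho$ and $-\rho$. By (6) and (8), it differs from $\sum_jU(a^j)+\zeta$ by at most $(4K+1)\delta_{\ell+1}<\rho$. Hence (7) holds at some point of the path.

The resulting profile is $P(x,c,\zeta)$ with $x\in Q$, and it produces the output $\hat w$. Lemma 2 and (6) give
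$$|w_k^*-U_\ell(a^k)|\le5\delta_{\ell+1}<\rho/2.$$
Thus $\hat w_k\ne w_k^*$.

ii) Consider $\Phi=\sum_k|I_k|$, which starts at $Kn$. Bits and hand-overs leave it unchanged. A number lowers it by at most one. A descent lowers it by at most one for the balancing area, and by one for each hit.

At resignation there have been $n-1$ descents. Also $\Phi=1$, because each $I_k\subset\{n-1\}$ and only $b$ is open. Therefore $Kn-1\le q+(n-1)+B$. $\square$

### B. Communication Cost

The *success rate* of a protocol is the infimum, over feasible profiles, of the probability that it outputs $w^*$.

***Theorem 1:*** For the system of Section II-A, we have the following.

i) A deterministic protocol sending $(K-1)n+1$ numbers has success rate one.

ii) Let $2^L\ge K$. Every protocol sending fewer than $(K-1)n$ numbers has success rate at most
$$1-\bigl(1-(K-1)2^{-L}\bigr)^{n-1}<1.\tag{9}$$
In particular, exact dispatch needs $(K-1)n$ numbers. If $0<\epsilon<1$ and $2^L\ge Kn/\epsilon$, the bound (9) is below $\epsilon$.

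iii) For any $L\ge1$ and $t>0$, every protocol sending at most $(K-1)\bigl(n-(n-1)2^{-L}-t\bigr)$ numbers has success rate at most $\exp\bigl(-2t^2/(n-1)\bigr)$.

*Proof:* i) Areas $1,\dots,K-1$ broadcast their data. Area $K$ solves the JED and broadcasts the multiplier $p$ of least absolute value for the balance constraint. A multiplier exists because the JED is a convex quadratic program with linear constraints. For $k<K$, $w_k^*$ is the unique minimizer of the now public function $J_k(w)+pw$ on $[-2,2]$. Balance gives $w_K^*$.

ii) and iii) Let $\beta$ denote the claimed bound, and draw $c$ uniformly from $\Gamma^{n-1}$. We first show that, for any fixed seed, $\zeta$, and $Q$, the adversary resigns with probability at most $\beta$.

Let $B_i\in[0,K-1]$ count the hits in the descent to level $i$, with $B_i=0$ if there is no such descent. The values $\hat c_k$ in that descent depend only on $c_1,\dots,c_{i-1}$. Therefore
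$$\mathbb E[B_i\mid c_1,\dots,c_{i-1}]\le(K-1)2^{-L}.$$
In case ii), Lemma 5 shows that resignation needs at least one hit. Each level has no hit with conditional probability at least $1-(K-1)2^{-L}$, which gives (9).

In case iii), resignation needs $\sum_iB_i/(K-1)\ge(n-1)2^{-L}+t$. By the Azuma–Hoeffding inequality [18], a sum of $n-1$ variables in $[0,1]$ exceeds the sum of their conditional means by at least $t$ with probability at most $\exp(-2t^2/(n-1))$.

It remains to pass from adaptively chosen loads to one distribution that works for all seeds. Fix $\eta>0$. For a given seed and $\zeta$, let $S_c$ be the set of $x\in\Omega$ for which the output on $P(x,c,\zeta)$ is optimal. Its complexity is bounded independently of the scales. By Lemma 3 we can therefore choose $\rho_0\le1/K$, *before* the scales, so that always
$$\operatorname{vol}S_c\le\operatorname{vol}S_c^{\rho_0}+\eta\operatorname{vol}\Omega.$$
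Now choose the scales as in Section III-E.

If $x\in S_c^{\rho_0}$, the output is correct on the whole cube $Q$ of side $\rho_0$ with lowest corner $x$. By Lemma 5 i), the adversary playing on $Q$ with coefficients $c$ cannot win, so it resigns. Hence each $x$ belongs to $S_c^{\rho_0}$ for at most a fraction $\beta$ of the vectors $c$.

Integrating over $x$, uniform in $\Omega$, and then over the seed gives
$$\Pr_{x,\,c,\,\mathrm{seed}}\bigl[\text{the output on }P(x,c,\zeta)\text{ is optimal}\bigr]\le\beta+\eta\quad\text{for every }\zeta\in[0,\delta_n].\tag{10}$$
All these profiles are feasible, so the success rate is at most $\beta+\eta$. Let $\eta\to0$. $\square$

### C. Information Disclosure

A long exchange could conceivably reveal little, since its messages might be functions of one another. The next theorem excludes this. Pad all runs with zero bits to length $T$, and regard the transcript as a map $M=(M_1,\dots,M_T)$ from profiles to $\mathbb R^T$.

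***Theorem 2:*** Let $2^L\ge K$, and let a deterministic protocol output $w^*$ on every feasible profile. Then there is a nonempty open set of feasible profiles in $\mathbb R^{Kn}$ on which $M$ is $C^1$ and has constant rank at least $(K-1)n$. Within this set, the profiles sharing a transcript form a manifold of dimension at most $n$.

*Proof:* Up to a null set, the feasible profiles split into finitely many open semi-algebraic sets $G$ on which $M$ is $C^1$ and each prefix $M_{\le t}$ has constant rank $r_t(G)$. Put $r_0(G)=0$. Suppose that $r_T(G)<(K-1)n$ for all $G$.

Call step $t$ *idle* for $G$ if $r_t(G)=r_{t-1}(G)$. For such a step, $dM_t$ lies in the span of the earlier differentials. By the constant rank theorem, $M_t$ is locally constant on each level set of $M_{<t}$ in $G$. These level sets have a bounded number of components. Hence the list
$$\Lambda_t(u)=\bigcup_{G:\ t\text{ idle for }G}\{M_t(P):P\in G,\ M_{<t}(P)=u\}$$
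has bounded size. It is public and depends semi-algebraically on $u$.

Modify the protocol as follows. When the next message belongs to $\Lambda_t(u)$, the speaker indicates this and sends its place in the sorted list, using only bits. Otherwise it indicates that and sends the message as a number. The new protocol stops with an arbitrary output rather than send a $(K-1)n$-th number.

On $G$, only the $r_T(G)$ steps that are not idle can require a number. So the new protocol sends fewer than $(K-1)n$ numbers and is exact outside a null set of feasible profiles.

Apply (10) to it, with $\beta$ from (9) and $\eta<1-\beta$. For each $c$, the map $(x,\zeta)\mapsto P(x,c,\zeta)$ is the restriction of an invertible affine map of $\mathbb R^{Kn}$. By Fubini's theorem, the probability in (10) equals one for almost every $\zeta$. This is a contradiction.

The last statement follows from the constant rank theorem. $\square$

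## V. Examples and Discussions

### A. Examples

Table I evaluates Theorem 1 on four systems. The entries are proved bounds rather than simulation results.

**TABLE I.** Numbers exchanged for exact dispatch in the worst case

| $K$ | $n$ | $L$ | Buses | Enough to verify | Needed to find | Enough to find |
|---|---|---|---|---|---|---|
| 2 | 2 | 1 | 6 | 2 | 2 | 3 |
| 2 | 500 | 1 | 1998 | 2 | 500 | 501 |
| 3 | 100 | 2 | 1191 | 3 | 200 | 201 |
| 8 | 100 | 3 | 4760 | 8 | 700 | 701 |

The second system has one tie-line. By Theorem 1 iii), a randomized method limited to 200 numbers has success rate below $10^{-4}$ on it.

### B. Discussions

The cost comes from locating the optimal critical region. Each triangle has two modes, in which either its unit is off or its direct line is congested. By Lemma 1, all $2^N$ combinations occur as a single boundary price varies. A small boundary therefore does not guarantee a small exchange.

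Assumption A3 makes the schedule public. If each area need only learn its own import, $K-1$ further numbers make the schedule public, so at least $(K-1)(n-1)$ numbers are still needed.

The results are worst-case statements and are consistent with the small exchanges reported in [1]. They concern methods required to solve every feasible profile; the feasibility and non-degeneracy assumptions that [1] places on local problems are not imposed. The hard profiles contain loads of very different magnitudes, with ratios depending on the protocol. This dependence is unavoidable when bits are free, because data of fixed precision can be sent entirely in bits. For the same reason, the theorems do not restrict methods with a fixed error tolerance. Theorem 2 concerns deterministic methods and does not address secret random masks.

## VI. Conclusion

The worst-case communication cost of exact multi-area economic dispatch with private loads has been determined to within one number. On a fixed system of chained triangles, every finite-step method must transmit as many numbers as all areas but one hold, and a deterministic method must disclose as many degrees of freedom. Randomization does not remove the communication cost. A guarantee of limited information sharing must therefore rest on approximation, on limited precision, or on assumptions about the network or its loads.
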